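# A Composite Step Bi-Conjugate Gradient Algorithm for Exact Breakdowns of Any Length with Logarithmic Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bank and Chan proved that their composite step algorithm computes exactly the well-defined Bi-Conjugate Gradient (BCG) iterates, provided the underlying Lanczos process does not break down. We remove this assumption without adding any matrix-vector products. In exact arithmetic, our algorithm computes every well-defined pair of primal and dual iterates, reaching the $n$-th with $n$ products by $A$ and $n$ by $A^T$. It stores at most $14+\log_\varphi h$ vectors, where $h$ is the longest step and $\varphi$ is the golden ratio. Earlier look-ahead methods need order $h$ vectors, or order $h$ extra products, to compute the pair. Among deterministic schemes that build the pair from separate left and right Krylov vectors and their inner products, our storage is optimal up to an additive constant. We also show that, at the same number of products, such a scheme needs order $h$ vectors to pass near breakdowns with bounded multipliers.

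**Key Words.** Biconjugate gradients, look-ahead, Lanczos breakdown, storage lower bounds.

**AMS(MOS) subject classification.** 65F10, 65Y20

## 1. Introduction

The Bi-Conjugate Gradient (BCG) method [5, 11] solves a nonsymmetric system $Ax=b$ together with a dual system $A^T\tilde x=\tilde b$. Its appeal is its cost: one product with $A$ and one with $A^T$ per step, and a fixed number of stored vectors. Its weakness is that it can divide by zero. A *pivot breakdown* occurs when the next iterate is not well-defined. A *Lanczos breakdown* is a failure of the recurrence for the Krylov bases.

Bank and Chan [1] cured the first kind with their composite step algorithm, CSBCG. Their main result [1, Theorem 4.5] says that, if no Lanczos breakdown occurs, CSBCG computes exactly the well-defined BCG iterates. Under that assumption the distance $h$ between consecutive well-defined iterates is at most two. Without it, $h$ can be arbitrarily large.

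Gaps of any length can be crossed by known methods, but not at the cost of BCG. Look-ahead Lanczos methods [7, 8, 10, 12] and the MRZ algorithm [2] rest on the theory of formal orthogonal polynomials [4]; see also [14]. The implementation of Freund, Gutknecht and Nachtigal [7] needs no extra products, but it stores a number of vectors proportional to $h$.

The work closest to ours is that of Brezinski, Redivo Zaglia and Sadok [3], who obtained fixed storage by Horner's rule. That rule cannot start until $h$ is known. When it is used for both systems, the products spent on finding $h$ come on top, giving about $3h$ products instead of $2h$. If only $x$ is wanted, the left vectors can be plain powers of $A^T$ and this overhead disappears. Our subject is the pair $(x,\tilde x)$, which BCG and CSBCG both compute.

In this paper we show that logarithmic storage suffices with no extra products. We search for $h$ by alternating between $A$ and $A^T$ in legs of Fibonacci length, saving one vector per leg. We then traverse the same schedule backwards with the two matrices exchanged. Each recurrence coefficient turns out to be known by the time it is needed. With $F_k$ the Fibonacci numbers and $\varphi=(1+\sqrt5)/2$, the costs of a step of length $h$ compare as follows.

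| Method | Lengths allowed | Products | Vectors |
|---|---|---|---|
| CSBCG [1] | $h\le2$ | $2h$ | fixed |
| Look-ahead [7] | any | $2h$ | order $h$ |
| Horner's rule [3], on both sides | any | about $3h$ | fixed |
| Theorem 4.3 | any | $2h$ | $\le14+\log_\varphi h$ |
| Theorem 5.1, $s\ge2$ | any | $\le2h(1+1/F_{s-1})$ | $\le12+s$ |

We also prove lower bounds for deterministic schemes that compute both iterates, keep left and right Krylov vectors separate, and see the data only through inner products. If $E<h$ extra products are allowed, the least storage for an exact gap of length $h$ is $\log_\varphi(h/(E+1))+O(1)$. To pass near breakdowns with bounded multipliers, the least storage is of order $h/(E+1)$.

Section 2 fixes notation. Section 3 derives the algorithm, and Section 4 proves the main theorem. Section 5 treats fixed storage, and Section 6 contains the lower bounds.

All results are for exact arithmetic. We make no claim of floating-point stability, and Theorem 6.5 shows an obstruction to it. Also, when no further BCG iterate exists (an incurable breakdown), the algorithm reports this but need not have solved the systems.

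## 2. Breakdowns and Regular Indices

Let $A$ be a real $N\times N$ matrix, and let $r_0=b-Ax_0$ and $\tilde r_0=\tilde b-A^T\tilde x_0$. Write $\Pi_k$ for the polynomials in $z$ of degree at most $k$, with $\Pi_{-1}=\{0\}$. Define

$$\ell(f)=\tilde r_0^Tf(A)r_0,\qquad c_i=\ell(z^i),\qquad H_n=(c_{i+j+1})_{0\le i,j<n}.$$

We call $f(A)r_0$ a *right vector* and $g(A^T)\tilde r_0$ a *left vector*. Their inner product is $\ell(fg)$.

The BCG iterates have the form $x_n=x_0+v(A)r_0$ and $\tilde x_n=\tilde x_0+\tilde v(A^T)\tilde r_0$ with $v,\tilde v\in\Pi_{n-1}$. Each residual must be orthogonal to the $n$-th Krylov subspace of the other system. With $R=1-zv$, this Galerkin condition reads

$$\ell(fR)=0\quad(f\in\Pi_{n-1}),\qquad\text{that is,}\qquad H_nv=(c_0,\dots,c_{n-1})^T. \tag{1}$$

Here a polynomial is identified with its coefficient vector. The condition on $\tilde v$ is the same.

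The $n$-th pair is *well-defined*, and $n$ is *regular*, if $H_n$ is nonsingular. We count $0$ as regular. Since $H_n$ has rank at most $N$, no regular index exceeds $N$.

Pivot breakdowns correspond to singular matrices $H_k$, and Lanczos breakdowns to singular matrices $(c_{i+j})_{0\le i,j<k}$; see [1, Section 4]. We call the data *breakdown-free up to $n$* if both matrices are nonsingular for every $k\le n$.

## 3. The Fibonacci Composite Step Algorithm

Let $n$ be regular, with residual polynomial $R$. There are a unique monic $P$ of degree $n$ and a unique $Q\in\Pi_{n-1}$ such that

$$\ell(zfP)=0,\qquad \ell(zfQ)=[z^{n-1}]f\qquad(f\in\Pi_{n-1}), \tag{2}$$

where $[z^j]f$ denotes the coefficient of $z^j$. For $n=0$ we have $R=P=1$ and $Q=0$. Let $r,p,q$ be the right vectors of $R,P,Q$, and let $\tilde r,\tilde p,\tilde q$ be the left ones. Put

$$\rho=\tilde p^Tr=\ell(PR)=\ell(P),\qquad m_j=\tilde p^TA^jp=\ell(z^jP^2)\quad(j\ge1).$$

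Let $h$ be the least $j$ with $m_j\neq0$, or $\infty$ if there is none. For finite $h$, define $w=\sum_{j=0}^hw_jz^j$ by

$$w_h=1,\qquad \sum_{i=j}^hw_i\,m_{h-j+i}=0\quad(j=h-1,\dots,0), \tag{3}$$

and put $u=(w-w_0)/z$. Note that $w_j$ is determined by $m_h,\dots,m_{2h-j}$.

The following step formulas are a form of the classical recurrences [2, 4, 10]. We include a proof for completeness.

**LEMMA 3.1.**

1. *No index $n'$ with $n<n'<n+h$ is regular. If (1) is solvable at such an index, then $R$ solves it.*
2. *If $h$ is finite, then $n+h$ is regular, and with $\alpha=\rho/m_h$ its polynomials are*
$$R^+=R-\alpha zuP,\qquad P^+=wP-m_hQ,\qquad Q^+=P/m_h.$$

*Proof.* Dividing $f$ by $P$ and using (2) gives

$$\ell(zfP)=\begin{cases}0,&\deg f<n+h-1,\\ m_h,&f\text{ monic of degree }n+h-1.\end{cases} \tag{4}$$

In particular,

$$\ell(z^kPR)=\rho\,\delta_{k0}\qquad(0\le k<h). \tag{5}$$

We use the basis $1,\dots,z^{n-1},P,zP,z^2P,\dots$ throughout.

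1. By (4), $P$ is a null vector of $H_{n'}$. If $1-z\hat v$ satisfies (1) at $n'$, then testing with $P$ and using (4) gives $\rho=0$. By (5), $R$ then satisfies (1) at $n'$.

2. On $\Pi_{n+h-1}$ the form $\ell(zfg)$ has a block diagonal matrix, with blocks $H_n$ and $(m_{i+j+1})_{0\le i,j<h}$. The second block is anti-triangular with $m_h$ on its antidiagonal. Hence $n+h$ is regular. The formula for $Q^+$ is (4).

Equations (3) say that $\ell(z^kwP^2)=0$ for $1\le k\le h$. It follows that $\ell(z^{k+1}uP^2)=m_h\delta_{k0}$ for $0\le k<h$. With (5), this gives $\ell(z^kPR^+)=0$ for these $k$. Also $\ell(z^{k+1}PP^+)=0$, because $\deg z^kQ<n+h-1$.

Finally, let $f\in\Pi_{n-1}$. By (4), $\ell(zfuP)=0$ and $\ell(zfwP)=m_h[z^{n-1}]f$. Hence $\ell(fR^+)=0$ and $\ell(zfP^+)=0$. □

A step therefore requires the scalars $m_h,w_0$, the vectors $d=u(A)p$ and $y=Ad$, and their left counterparts. We want these with $h$ products on each side. The difficulty is that the low powers $A^jp$ are formed first, whereas their coefficients are learned last.

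Let $F_0=0$, $F_1=1$ and $F_{k+1}=F_k+F_{k-1}$. We assign the $i$-th product in the search for $h$ to *leg* $k(i)$, where

$$k(1)=1,\qquad F_{k(i)}<i\le F_{k(i)+1}\quad(i\ge2).$$

Odd legs multiply by $A$ and even legs by $A^T$. After $i$ products the current vectors are $A^{t_i}p$ and $(A^T)^{\tilde t_i}\tilde p$, where $t_i+\tilde t_i=i$. Their inner product is $m_i$.

The search stops at $i=h$, possibly cutting leg $K=k(h)$ short. We save the last vector $g_k$ of each leg as a *checkpoint*. Logarithmic checkpointing is familiar from automatic differentiation [9], where it is paid for by recomputation. Here nothing is recomputed.

For $2\le j\le h$, one of $g_{k(j)-1},g_{k(j)}$ is a right vector and the other is a left vector. We write them as $A^{e(j)}p$ and $(A^T)^{\tilde e(j)}\tilde p$.

The working vectors have the form $y=U(A)p$ and $\tilde y=\tilde U(A^T)\tilde p$. We keep the coefficients of $U$, $\tilde U$ and $U\tilde U$. Immediately after a product, $z$ divides $U\tilde U$, so

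$$\tilde y^Ty=\sum_{j\ge1}m_j\,[z^j](U\tilde U). \tag{6}$$

**Algorithm FCSBCG.** Set $n=0$, $x=x_0$, $r=p=r_0$, $q=0$, and likewise on the left. "Advance right" means $d\leftarrow y$, $y\leftarrow Ad$. "Advance left" means $\tilde d\leftarrow\tilde y$, $\tilde y\leftarrow A^T\tilde d$. Repeat the following four phases.

1. *Search.* Set $\rho=\tilde p^Tr$, $y=p$, $\tilde y=\tilde p$. For $i=1,2,\dots$:
   - If $i>N-n$, stop the algorithm.
   - Advance right if $k(i)$ is odd, and left otherwise. Set $m_i=\tilde y^Ty$.
   - If $m_i\ne0$ or $i$ ends its leg, save the new vector as $g_{k(i)}$.
   - If $m_i\neq0$, set $h=i$, $w_h=1$, and go to Phase 2.
2. *Return.* For $i=h,h-1,\dots,1$:
   - If $k(i)$ is even, add $w_jA^{e(j)}p$ to $y$ for every $j$ with $1<j<h$ and $j-e(j)=\tilde t_i$. Then advance right.
   - If $k(i)$ is odd, add $w_j(A^T)^{\tilde e(j)}\tilde p$ to $\tilde y$ for every $j$ with $1<j<h$ and $j-\tilde e(j)=t_i$. Then advance left.
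   - Obtain $m_{2h-i+1}$ from (6), and then $w_{i-1}$ from (3).
3. *Completion.* If $h\ge2$, set
$$d\leftarrow d+w_1p,\quad y\leftarrow y+w_1g_1,\quad \tilde d\leftarrow\tilde d+w_1\tilde p,\quad \tilde y\leftarrow\tilde y+w_1g_2.$$
4. *Update.* With $\alpha=\rho/m_h$, set
$$x\leftarrow x+\alpha d,\qquad r\leftarrow r-\alpha y,\qquad (p,q)\leftarrow(y+w_0p-m_hq,\ p/m_h),$$
and likewise on the left. Discard the checkpoints, set $n\leftarrow n+h$, and output $(x,\tilde x)$.

For example, if $h=5$, the search saves $Ap$, $A^T\tilde p$, $A^2p$ and $(A^T)^3\tilde p$. It ends with $U=z^2$ and $\tilde U=z^3$. The return phase then proceeds as follows.

| $i$ | New polynomial | Coefficient learned |
|---|---|---|
| 5 | $U=z\cdot z^2$ | $w_4$ |
| 4 | $U=z(z^3+w_4z^2)$ | $w_3$ |
| 3 | $\tilde U=z(z^3+w_3z)$ | $w_2$ |
| 2 | $U=z(z^4+w_4z^3+w_3z^2+w_2z)$ | $w_1$ |
| 1 | $\tilde U=z(z^4+w_4z^3+w_3z^2+w_2z)$ | $w_0$ |

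## 4. Some Properties of the FCSBCG Algorithm

We begin with the property of the schedule on which the algorithm depends.

**LEMMA 4.1.** *For $2\le j\le h$ we have $t_j\le e(j)\le j-1$ and $\tilde t_j\le\tilde e(j)\le j-1$.*

*Proof.* During leg $k$ the resting side has exponent $F_{k-1}$, and the moving side reaches $F_k$ if the leg is completed. This is clear for $k=1$. It follows for $k\ge2$ by induction, since the exponents sum to $F_{k+1}$ at the end of the leg.

Now $e(j)$ and $\tilde e(j)$ are the two exponents when leg $k(j)$ ends or is cut short. They are therefore at least $t_j$ and $\tilde t_j$ respectively, and at most $F_{k(j)}<j$. □

**LEMMA 4.2.** *Phase 2 uses each $w_j$ only after computing it. Phases 1 and 2 together perform $h$ products on each side. After Phase 3,*
$$d=u(A)p,\quad y=Ad,\quad \tilde d=u(A^T)\tilde p,\quad \tilde y=A^T\tilde d.$$

*Proof.* We claim that at the start of stage $i$ of Phase 2:

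- $U$ and $\tilde U$ are monic, of degrees $h-\tilde t_i$ and $h-t_i$;
- $m_1,\dots,m_{2h-i}$ and $w_i,\dots,w_h$ are known.

For $i=h$ this is the outcome of the search. Assume it at stage $i$, and suppose that $k(i)$ is even; the odd case is symmetric. Put $a=\tilde t_i$, so that $\tilde t_{i-1}=a-1$ and $t_{i-1}=t_i$.

If $w_j$ is used at this stage, Lemma 4.1 gives
$$a=j-e(j)\le j-t_j=\tilde t_j.$$
Since $\tilde t_j$ is nondecreasing in $j$, we get $j\ge i$. Thus $w_j$ is known.

The added term has degree $j-a<h-a$, so $U$ stays monic. After the product, $U$ has degree $h-\tilde t_{i-1}$, and $U\tilde U$ is monic of degree $2h-i+1$. Hence (6) determines $m_{2h-i+1}$, and (3) determines $w_{i-1}$. This proves the claim. At the end both degrees equal $h$, so each side has had $h$ products.

In the stages that advance right, $a$ takes each value $\tilde t_h,\dots,1$ once. It equals the number of right products still to be made. For $1<j<h$, Lemma 4.1 gives $1\le j-e(j)\le\tilde t_h$. So $w_jz^{e(j)}$ is added exactly once, and is afterwards multiplied by $z^{j-e(j)}$.

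The same holds on the left. Phase 2 therefore ends with
$$U=\tilde U=z^h+\sum_{1<j<h}w_jz^j.$$
The vectors $d,\tilde d$ are the operands of the last products on their sides, so their polynomial is $U/z$. Since $g_1=Ap$ and $g_2=A^T\tilde p$, Phase 3 supplies the missing term when $h\ge2$. □

We can now prove the main result.

**THEOREM 4.3.** *Let $A,b,\tilde b,x_0,\tilde x_0$ be arbitrary. In exact arithmetic, FCSBCG terminates without dividing by zero, and the following statements hold.*

1. *It outputs exactly the well-defined BCG pairs $(x_n,\tilde x_n)$, $n\ge1$, in order.*
2. *If the Galerkin conditions are solvable at a non-regular index, the pair of the preceding regular index solves them.*
3. *When the pair of index $n$ is output, exactly $n$ products with $A$ and $n$ with $A^T$ have been used, apart from the initial residuals.*
4. *Let $h$ be the longest step up to $n$. Until that output, at most $14+\log_\varphi h$ vectors and $O(h)$ scalars are stored. The remaining work is $O(n)$ inner products and vector updates, and $O(nh)$ scalar operations.*

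*Proof.* The only divisor is $m_h\ne0$. By Lemmas 3.1 and 4.2, each pass leads from one regular index to the next. If the search finds $m_1=\dots=m_{N-n}=0$, then the step length is infinite, since otherwise there would be a regular index above $N$. This proves statement 1. Statement 2 follows from Lemma 3.1, and statement 3 from Lemma 4.2.

A step of length $h$ stores $x,r,p,q,d,y$, their six left counterparts, and $K$ checkpoints. Since $h\ge F_K\ge\varphi^{K-2}$, we have $K\le2+\log_\varphi h$. The step uses $2h+1$ inner products and $O(h)$ vector updates. Each update of $U,\tilde U,U\tilde U$, and each use of (3) or (6), costs $O(h)$ scalar operations. Summing over the steps proves statement 4. □

The last search, which certifies that no further iterate exists, uses $N-n$ products and at most $14+\log_\varphi N$ vectors. Under the assumption of [1], every step has length at most two [1, Lemma 4.3], so fixed storage is recovered.

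## 5. Implementation with Fixed Storage

Suppose that only $s\ge2$ checkpoints can be held. We keep the $s$ most recent ones, which requires no advance knowledge of $h$. If $K\le s$, nothing changes.

If $K>s$, put $L=F_{K-s+2}$ and restrict the additions in Phase 2 to $L<j<h$. Replace Phase 3 as follows. With $u_0=\sum_{j=1}^Lw_jz^{j-1}$, compute $u_0(A)p$ by Horner's rule and add it to $d$. Then add $Au_0(A)p$ to $y$, and do the same on the left.

**THEOREM 5.1.** *In exact arithmetic and for arbitrary data, this variant has the same outputs as FCSBCG and stores at most $12+s$ vectors. It reaches a regular index $n$ with at most $(1+1/F_{s-1})n$ products on each side.*

*Proof.* Let $K>s$. If $L<j<h$, then $k(j)\ge K-s+2$, so both checkpoints needed for $j$ have been kept. The proof of Lemma 4.2 shows that Phase 2 finds all the $w_j$ and ends with $U=\tilde U=z^h+\sum_{L<j<h}w_jz^j$.

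The new Phase 3 supplies the remaining terms with $L$ products on each side. Its two work vectors can overwrite checkpoints. Finally, the identity $F_{k+m}=F_{m+1}F_k+F_mF_{k-1}$ gives $h>F_K\ge F_{s-1}L$. □

For instance, 25 vectors keep the overhead in products below $0.7\%$, whatever the step lengths.

## 6. Lower Bounds on the Storage

Fix integers $h\ge2$ and $E\ge0$, and take $x_0=\tilde x_0=0$. A *$(V,E)$-scheme* starts with the right vector $r_0$ and the left vector $\tilde r_0$. It performs at most $2h+E$ rounds, each consisting of two operations:

1. It multiplies a linear combination of its right vectors by $A$, or one of its left vectors by $A^T$.
2. It replaces the vectors on each side by linear combinations of the vectors on that side, including the new product. It keeps at most $V$ vectors in all.

At the end it outputs one linear combination from each side. It *succeeds* if these are $x_h$ and $\tilde x_h$. The coefficients of all these combinations are its *multipliers*.

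Every choice may be an arbitrary deterministic function of $h,E,N$ and of the inner products among all vectors formed so far. Scalar work and scalar storage are free. The algorithms of Sections 3 and 5 are of this type.

We first construct test inputs. Put $M=2h+E+1$.

**LEMMA 6.1.** *Suppose $\sum_{i<M}|c_i|\le1$. Then there are an orthogonal $A$ of order $2M$ and vectors $r_0,\tilde r_0$ with moments $c_0,\dots,c_{M-1}$, such that each of the families $\{A^ir_0\}_{i<M}$ and $\{(A^T)^i\tilde r_0\}_{i<M}$ is orthonormal.*

*Proof.* Let $Z$ be the cyclic shift of order $M$, and let $e_0$ be the first coordinate vector. Put $C=\sum c_iZ^i$, so that $\|C\|\le1$, and put $D=(I-C^TC)^{1/2}$. Both matrices commute with $Z$. Take
$$A=Z\oplus Z,\qquad r_0=(e_0,0),\qquad \tilde r_0=(Ce_0,De_0).$$
The right family consists of coordinate vectors. For $0\le i<M$ we have $\tilde r_0^TA^ir_0=c_i$ and $\tilde r_0^TA^i\tilde r_0=e_0^T(C^TC+D^2)Z^ie_0=\delta_{i0}$. □

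On these inputs we identify vectors with their polynomials. Inner products within one side reveal nothing about the moments. Those between the two sides, after $T$ rounds, involve only $c_0,\dots,c_T$. By induction we obtain:

**(C)** *Runs on test inputs with the same $c_0,\dots,c_T$ coincide through round $T$.*

Our reference input $c^*$ has $c_0=c_h=1/3$ and all other $c_i$, $i<M$, equal to zero. For it, $3H_h$ is a permutation matrix and (1) gives $v=z^{h-1}$.

Next, let $S\ne\{0\}$ be a finite-dimensional space of polynomials. Let $\Pi_aS$ be the span of the products $fg$ with $f\in\Pi_a$ and $g\in S$, and put
$$\Delta_a(S)=\dim\Pi_aS-\dim\Pi_{a-1}S.$$
Multiplication by $z$ maps $\Pi_aS/\Pi_{a-1}S$ onto $\Pi_{a+1}S/\Pi_aS$, and it raises the highest degree. Hence $\dim S=\Delta_0\ge\Delta_1\ge\dots\ge1$.

The integers $\nu_i=\Delta_{i-1}-\Delta_i$ are thus nonnegative, with sum at most $\dim S-1$. They count the classical minimal indices of $S$ [6], although we need nothing from that theory. For $a\ge-1$ define
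$$X(a)=\sum_{i=1}^{a+1}i\,\nu_i=\dim\Pi_aS-(a+1)\Delta_{a+1}(S).$$

**LEMMA 6.2.** *If $a\ge0$ and $\Pi_m\subset\Pi_aS$, then $m-a\le X(a)$.*

*Proof.* We may assume $m>a$. Let $W_k=\{f:\Pi_kf\subset\Pi_aS\}$. The map $f\mapsto zf$ from $W_k$ onto $\Pi_1W_k/W_k$ has kernel $W_{k+1}$.

For $k\le a$ we have $\Pi_{a-k}S\subset W_k$, and so $\Pi_kW_k=\Pi_aS$. Therefore
$$\dim W_k-\dim W_{k+1}=\Delta_1(W_k)\ge\Delta_{k+1}(W_k)=\Delta_{a+1}(S).$$
Summing over $0\le k\le a$ gives $\dim W_{a+1}\le X(a)$. But $W_{a+1}$ contains $\Pi_{m-a-1}$, which has dimension $m-a$. □

**THEOREM 6.3.** *Suppose a $(V,E)$-scheme succeeds on every test input whose first positive regular index is $h$. Then $(4E+9)F_{V+1}\ge h$. In particular,*
$$V\ge\log_\varphi\frac{h}{4E+9}.$$

*Proof.* Put $\beta=E+2$. For $1\le k<h$, let $c^{(k)}$ be $c^*$ with $c_{h+k}$ changed to $1/6$. Its first positive regular index is $h$. By (1), its output differs from $z^{h-1}$ by a polynomial of degree exactly $h-1-k$. All these outputs have degree $h-1$. Hence each run makes between $h-1$ and $h-1+\beta$ products on each side.

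*Step 1: what must remain reachable.* In the run on $c^*$, let $\pi_T$ be the number of right products in the first $T$ rounds. Let $S_T$ be the span of the right polynomials kept after round $T$, and put $a_T=h-1+\beta-\pi_T\ge0$. Define $\tilde\pi_T,\tilde S_T,\tilde a_T$ likewise.

Let $h\le T\le2h-2$. By (C), the runs on $c^{(k)}$ with $k>T-h$ coincide with the reference run through round $T$. Their right outputs, and $z^{h-1}$, therefore lie in $\Pi_{a_T}S_T$. Taking differences gives

$$\Pi_m\subset\Pi_{a_T}S_T,\qquad m=2h-2-T=a_T+\tilde a_T-2\beta. \tag{7}$$

*Step 2: transfer to round $h$.* Call a right product *raising* if it increases the highest right degree reached so far. At most $\beta$ right products of the reference run are not raising. So the highest right degree $t$ reached by round $h$ is at least $\pi_h-\beta$. Consequently
$$m-a_T\le\tilde a_h-2\beta=\pi_h-\beta-1<t.$$

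Consider a round $i>h$ and a polynomial $f\in\Pi_bS_i$ with $\deg f\le t+b$. There are three cases.

- If the round makes a left product, then $f\in\Pi_bS_{i-1}$.
- If it makes a non-raising right product, then $f\in\Pi_{b+1}S_{i-1}$.
- If it makes a raising product with operand $\psi$ of degree $t'\ge t$, then $f\in\Pi_bS_{i-1}+\mathbb Rz^{b+1}\psi$. Here $\Pi_bS_{i-1}\subset\Pi_{t'+b}$, whereas $z^{b+1}\psi$ has degree $t'+b+1$. Hence $f\in\Pi_bS_{i-1}$.

Going back from round $T$ to round $h$, we deduce from (7) that $\Pi_m\subset\Pi_{a_T+\beta}S_h$.

Let $X,\tilde X$ be the functions belonging to $S_h,\tilde S_h$. Lemma 6.2 and the same argument on the left show that the points $(b,\tilde b)=(a_T+\beta,\tilde a_T+\beta)$ satisfy

$$\tilde b+1\le Y:=X(b)+4\beta+1,\qquad b+1\le\tilde Y:=\tilde X(\tilde b)+4\beta+1. \tag{8}$$

*Step 3: Fibonacci growth.* These points form a lattice path descending by unit steps from $b+\tilde b=h-2+4\beta$ to $b+\tilde b=4\beta$. Extend it by unit steps down to $(-1,-1)$. On the extension both coordinates are at most $4\beta$, so (8) still holds.

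Now walk up the path. Initially $Y=\tilde Y=4\beta+1$. A step from $b-1$ to $b$ adds $b+1$ to $Y$ exactly $\nu_{b+1}$ times, and $b+1\le\tilde Y$ by (8). Steps in $\tilde b$ are symmetric. Altogether there are at most $\dim S_h+\dim\tilde S_h-2\le V-2$ additions, each increasing one of $Y,\tilde Y$ by at most the other.

As in Lamé's bound for Euclid's algorithm, induction shows that after $k$ additions the larger number is at most $(4\beta+1)F_{k+2}$ and the smaller at most $(4\beta+1)F_{k+1}$. At the top of the path, (8) gives
$$h\le Y+\tilde Y\le(4\beta+1)F_{V+1}.$$
The last assertion follows from $F_{V+1}\le\varphi^V$. □

**COROLLARY 6.4.** *Let $0\le E<h$. Let $V$ be least such that some $(V,E)$-scheme succeeds on all inputs whose first positive regular index is $h$. Then*
$$-5<V-\log_\varphi\frac h{E+1}<18.$$

*Proof.* The lower bound follows from $4E+9\le9(E+1)$ and $9<\varphi^5$. For the upper bound, use Theorem 5.1 with $s=3+\lceil\log_\varphi(2h/(E+1))\rceil$. Then $F_{s-1}\ge\varphi^{s-3}\ge2h/(E+1)$. The number of extra products is either $0$ or $2L<2h/F_{s-1}\le E+1$, so it is at most $E$. □

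We turn to near breakdowns. Near $c^*$, the matrix $H_h$ is the Galerkin matrix in orthonormal bases, and its condition number is close to one. It is natural to ask that the multipliers stay bounded there. The next theorem shows that this costs exponentially more storage, even if exact breakdowns are excluded. Rescaling the stored vectors cannot avoid the conclusion, because a rescaled scheme is again a scheme.

**THEOREM 6.5.** *Consider the test inputs in some neighborhood of $c^*$ that are breakdown-free up to $h$. If a $(V,E)$-scheme succeeds on all of them with uniformly bounded multipliers, then*
$$V\ge\frac h{10E+22}-2.$$

*Proof.* Put $\beta=E+2$. We may assume $h>10\beta$, since otherwise the bound is negative. We take the neighborhood open and so small that $H_h$ is nonsingular and $\sum|c_i|<1$ on it.

*Step 1: inputs with breakdown.* Let $\xi_i=1/(i+1)$. Each relevant Hankel determinant of $c+\delta\xi$ is a polynomial in $\delta$ whose leading coefficient is a nonzero Cauchy determinant. So $c+\delta\xi$ is breakdown-free up to $h$ for all small $\delta>0$.

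We shall use only countably many inputs $c$. By a diagonal argument, choose one sequence $\delta\to0$ along which, for each of them, the discrete choices of the run on $c+\delta\xi$ stabilize and its multipliers converge. Call the limit the run on $c$. These runs have uniformly bounded multipliers, satisfy (C), and have the correct outputs by continuity of the solution of (1).

*Step 2: a polynomial that must be formed.* Let $T_0=\lfloor(h-1)/2\rfloor$. In the reference run, let $\pi$ be the number of right products in the first $T_0$ rounds. Let $S\subset\Pi_\pi$ be the span of the right polynomials then kept.

Fix $1\le j\le\pi$ and a small $\tau\ne0$, and let $\epsilon\to0$ along a sequence. Let $c$ be $c^*$ with $c_{h-j}=\epsilon/3$, and let $c'$ be $c$ with $c_{2h-1}=\tau$. Since $h-j>T_0$, both runs coincide with the reference run through round $T_0$. They coincide with each other through round $2h-2$.

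Their outputs $v,v'$ have leading coefficients $v_{h-1},v'_{h-1}\to1$. So, as before, each run makes between $h-1$ and $h-1+\beta$ products on each side. The two Galerkin systems differ only in the last diagonal entry. Subtracting them shows that $f=(v-v')/(3\tau v'_{h-1})$ satisfies $(1+\epsilon z^j)f\equiv1\pmod{z^h}$. Thus

$$f=1-\epsilon z^j+O(\epsilon^2). \tag{9}$$

Let $\Psi=(\psi_1,\dots,\psi_J)$ be the row of right operands in rounds $T_0+1,\dots,2h-2$. Then $J\le h-1+\beta-\pi$. Each operand is a combination of elements of $S$ and earlier products. Hence $\Psi=\sigma+z\Psi G$, where $\sigma$ has entries in $S$ and $G$ is strictly upper triangular. Iterating gives

$$\Psi\mu\in z^i\Psi G^i\mu+\Pi_{i-1}S\qquad(\mu\in\mathbb R^J,\ i\ge0). \tag{10}$$

At most $\beta$ rounds follow round $2h-2$. Using (10), we can therefore write

$$v\in z^{\beta+1}\Psi\lambda_v+\Pi_\beta S,\qquad f\in z^{\beta+1}\Psi\lambda+\Pi_\beta S. \tag{11}$$

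Since the multipliers are bounded, so are $\Psi,G,\lambda_v,\lambda$. Pass to a subsequence on which $J$ is constant and all of these converge.

*Step 3: eliminating the later products.* Let $\gamma=[z^\pi]\Psi$. Since $S\subset\Pi_\pi$, we have $[z^{\pi+k}]\Psi=\gamma G^k$ for $k\ge0$. Put $k_0=h-2-\beta-\pi\ge0$. Comparing coefficients in (11), and using (9) with $j\le\pi$, gives
$$\gamma G^{k_0}\lambda_v\to1,\qquad \gamma G^k\lambda=O(\epsilon^2)\quad(k\ge0).$$

In the limit, $G$ is nilpotent and $\gamma G^{k_0}\neq0$. So the rows $\gamma,\gamma G,\dots,\gamma G^{k_0}$ are independent in the limit. For small $\epsilon$, the matrix with these rows therefore has a bounded right inverse and a kernel of dimension $J-k_0-1\le2\beta$.

Each of the $2\beta+1$ vectors $\lambda,G\lambda,\dots,G^{2\beta}\lambda$ lies within $O(\epsilon^2)$ of this kernel. Hence there is a unit vector $(\vartheta_0,\dots,\vartheta_{2\beta})$ with $\sum_i\vartheta_iG^i\lambda=O(\epsilon^2)$. Put $\theta=\sum_i\vartheta_iz^{2\beta-i}$. By (10) and (11),
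$$\theta f\in z^{3\beta+1}\Psi\sum_i\vartheta_iG^i\lambda+\Pi_{3\beta}S.$$
Thus $\theta f$ lies within $O(\epsilon^2)$ of $\Pi_{3\beta}S$.

*Step 4: counting dimensions.* Let $S'=S+\Pi_0$, which depends on neither $\epsilon$ nor $j$. Since $\theta\in\Pi_{3\beta}S'$, equation (9) shows that $z^j\theta$ lies within $O(\epsilon)$ of $\Pi_{3\beta}S'$. Any limit point $\theta_0$ of $\theta$ is nonzero and satisfies $z^j\theta_0\in\Pi_{3\beta}S'$. Consequently $\Pi_{5\beta}S'$ contains a polynomial of degree exactly $j+2\beta$.

This holds for $j=1,\dots,\pi$, and the space also contains $1$. Therefore $(5\beta+1)(\dim S+1)\ge\pi+1$. Adding the corresponding inequality for the left side gives
$$(5\beta+1)(V+2)\ge T_0+2\ge h/2.\qquad\square$$

The order in Theorem 6.5 is attained by the polynomial splitting of Paterson and Stockmeyer [13]. Compute $c_0,\dots,c_{2h-1}$ from plain powers with $2h-1$ products, keeping every $(\lfloor E/2\rfloor+1)$-th power on each side. Solve (1), and assemble each output by Horner's rule with $\lfloor E/2\rfloor$ further products. This uses at most $4h/(E+1)+4$ vectors, and its multipliers are bounded near $c^*$.
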